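# The Price of Occupancy Transfer in Online Robust Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Wei analyze online robust zero-sum Markov games under an occupancy-transfer assumption. It requires each episode's worst-case occupancy to be at most $C$ times the average nominal occupancy of the earlier episodes. We determine the best regret of any learner that obeys this assumption, in families where Bellman closure and dual specification are exact. Let $\Lambda$ be the largest factor by which Nature inflates a transition probability, and put $\beta=\Lambda/(C-\Lambda)$. With $A\times B$ actions, the minimax cumulative exploitability over $K$ episodes is $\widetilde\Theta(\sqrt{(AB)^{1+\beta}K})$. Dependence on the joint action space, which unconstrained learners avoid, persists for every subpolynomial $C$. For linear classes with $m$ decision stages and $n$ actions per stage, the minimax signed regret is $\widetilde\Theta(\sqrt{n^{1+m\beta}K})$. For an RKHS whose $i$th eigenvalue is of order $i^{-1-2r}$, it is $\widetilde\Theta(K^{1-r/(2r+1+m\beta)})$. Thus the horizon enters the exponent of $K$, and no constant $C$ permits the spectral-truncation rate. The upper bounds come from one algorithmic template that enforces the assumption with probability one for every $C>\Lambda$.

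## 1 Introduction

A robust learner collects data under nominal dynamics and is evaluated under the worst dynamics in an ambiguity set. Some link between the two is needed for online learning [2]. For zero-sum Markov games with function approximation, Zhou and Wei [1] supply this link through *occupancy transfer*: the pooled past data must dominate the current worst-case occupancy up to a factor $C$. This condition underlies their general, projected and RKHS guarantees. Their sufficient condition for it mixes a smoothing distribution into every policy, which can cost linear regret when $C$ is bounded. They leave equilibrium convergence open.

Occupancy transfer restricts the learner as well as the environment, in three ways. First, the share of the data spent on an action can grow only polynomially in time, so a good action cannot be used as soon as it is identified. Second, the restriction applies to whole action sequences whenever the state records them. Third, an equilibrium can depend on a chain of joint actions, each of which can be located only after the previous one has been sampled heavily.

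This paper computes the resulting minimax rates. Our contributions are:

- We determine the minimax cumulative exploitability in robust $A\times B$ games. Occupancy transfer forces the factor $(AB)^{C/(C-\Lambda)}$ under the square root.
- We determine the minimax signed regret of [1] in linear and RKHS families. For constant $C$, the linear rate is exponential in the horizon, and the RKHS rate has a strictly worse exponent than the one in [1].
- We give a matching algorithmic template. It satisfies occupancy transfer for any $C>\Lambda$, whatever the number of actions, and its executed pairs converge to equilibrium.

The lower bounds hold for all learners and for every class containing our families. The upper bounds are proved for these families, which have one random transition per episode.

### 1.1 Related Work

**Robust RL and coverage.** Lu et al. [2] show that support shift can prevent online robust learning. He et al. [3] bound regret through the ratio between the worst-case and nominal occupancies of the *same* policy, which corresponds to our $\Lambda$. Ghosh et al. [4] develop the online dual-fitting approach that [1] extends to games. Coverability arguments [5, 6] control the ratio of current to past occupancies in aggregate. We know of no earlier minimax analysis under a bound on this ratio in every episode.

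**Learning in zero-sum games.** For $n\times n$ matrix games with bandit feedback and observed actions, Zhang [7] obtains duality gap $\widetilde O(\sqrt{n/k})$ in round $k$. The cumulative lower bound of Abe et al. [8] is of order $\sqrt{nK}$ up to logarithms. Our refinement step adapts the phased log-barrier method of Hait et al. [9] to data from outdated policies. The log-barrier is also used in [10].

**Limited adaptivity.** Batched bandits [11, 12] restrict the number of updates, whereas our learners may update after every episode. Our hard matrix adapts the hidden-chain idea from optimization lower bounds [13], and its telescoping form is close to that of Kornowski and Shamir [14]. We also use phased elimination [15] and the bump construction for kernel bandits [16].

**Table 1.** Rates for large $K$, omitting logarithms and powers of $m$.

| Family | Criterion | Earlier upper bound | Minimax under transfer |
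|---|---|---|---|
| $n\times n$ actions | exploitability | $\sqrt{nK}$, unconstrained [7] | $n^{1+\beta}\sqrt K$ |
| Linear, $m$ stages | signed regret | $\sqrt{nK}$, conditional [1] | $\sqrt{n^{1+m\beta}K}$ |
| RKHS, $m$ stages | signed regret | $K^{1-r/(2r+1)}$, conditional [1] | $K^{1-r/(2r+1+m\beta)}$ |

## 2 Preliminaries

We use the shared-payoff model of [1]. Player 1 maximizes the total reward over $H$ stages, while player 2 and Nature minimize it. At each state and joint action, Nature may replace the nominal next-state law by any law on its support within total variation $\sigma$. We write $V^{\pi,\nu}$ for the resulting value of a Markov policy pair at the initial state, and $V^\star$ for the minimax value.

### 2.1 Online Objective and Occupancies

In episode $k$, the learner chooses $(\pi^k,\nu^k)$ using its past observations and private randomness, and observes one nominal trajectory. Let $\eta_h^k$ and $\mu_h^k$ be the nominal and worst-case stage-$h$ occupancies of this pair. For $K\ge2$, the signed regret and the cumulative exploitability are

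$$
\mathrm{Reg}(K)=\sum_{k=1}^K\bigl(V^\star-V^{\pi^k,\nu^k}\bigr),\qquad
\mathrm{Gap}(K)=\sum_{k=1}^K\Bigl(\sup_\pi V^{\pi,\nu^k}-\inf_\nu V^{\pi^k,\nu}\Bigr).
$$

We score the executed pairs. Zhou and Wei score a target pair that is executed with probability $1-p_{\rm mix}$. The two signed regrets differ in expectation by at most $p_{\rm mix}HK$, a term already present in their bounds.

### 2.2 The Games

Fix $q\in(0,1/2]$ and $\sigma\in[0,1/8]$. An unknown function $M:\mathcal A\times\mathcal B\to[1/4,3/4]$ defines a game with $H=2$. The players choose $w=(a,b)$, and the next state is $(w,z)$, where

$$
\Pr(z=0)=q,\qquad \Pr(z=\tfrac12)=(1-q)(1-M(w)),\qquad \Pr(z=1)=(1-q)M(w).
$$

The only reward is $z$, paid at the last stage regardless of the actions taken there. Since $\Pr(z=1)\ge\sigma$, Nature's unique best reply moves mass $\sigma$ from $z=1$ to $z=0$. The robust payoff and the largest inflation factor are therefore

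$$
Q(w)=\mathbb E[z\mid w]-\sigma=\frac{1-q}{2}\bigl(1+M(w)\bigr)-\sigma,
\qquad \Lambda=1+\frac{\sigma}{q}. \tag{1}
$$

Unrestricted TV balls give the same values, and this reply is their only support-preserving worst-case selector. For finite action sets we write $A=|\mathcal A|$ and $B=|\mathcal B|$.

In the *$m$-stage version*, player 2 has one action and $\mathcal A=\mathcal X^m$. Player 1 chooses the coordinates $a_1,\dots,a_m$ one at a time, and the state records them deterministically. The outcome $z$ is then drawn as above, so $H=m+1$. Every distribution on $\mathcal A$ is induced by a Markov policy, and (1) still holds.

### 2.3 Function Classes

We consider three families.

- **Tabular.** Here $H=2$ and $M$ is an arbitrary matrix.
- **Additive.** This is the $m$-stage version with $|\mathcal X|=n$ and $M(a)=\frac12+\frac1m\sum_h f_h(a_h)$, where $|f_h|\le1/4$. It is linear in $mn$ one-hot features.
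- **RKHS.** This has the same form, with $\mathcal X=[0,1)$ and $r>0$. In addition, each $f_h$ lies in the unit ball of the RKHS of
$$
\mathsf k(x,x')=\sum_{I}|I|^{2r}\mathbf 1_I(x)\mathbf 1_I(x'),
$$
where $I$ ranges over the dyadic subintervals of $[0,1)$. Its eigenvalues are $\Theta(i^{-1-2r})$ (Appendix E).

In each family, let $\mathcal F_h$ consist of the stage-$h$ optimal action values of all its members. This class is closed under the robust backup of every member, because only one transition is unknown and its continuation value is always $z$. The backup at that transition is $\mathbb E[z\mid w]-\sigma$, so no dual variable has to be learned. The residuals in the additive family lie in a linear space of dimension at most $mn$.

## 3 Method

Fix $C>\Lambda$ and write

$$
c=\frac C\Lambda,\qquad \beta=\frac1{c-1}=\frac{\Lambda}{C-\Lambda}.
$$

The algorithm computes increasingly accurate strategy pairs $(u_j,v_j)$, called *levels*. Each level enters the executed mixture with a small weight, which then grows as fast as occupancy transfer permits. Several levels grow at once, so new levels must be computed from data generated by much older ones.

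### 3.1 Policy Mixing and Data Collection

Set $J=\lceil\log_4K\rceil$, $L_0=\ln(eAB)$, and

$$
\gamma=\frac{(c-1)L_0}{L_0+1},\qquad
s=\frac{c-1}{2Jc(L_0+1)},\qquad
\alpha=\frac{\ln(6A/s)}{\ln(36AB/s^2)} .
$$

**Algorithm 1 (Gradual deployment).** The inputs are an integer $k_0\ge c$, a pair $(u_0,v_0)$ and a refinement rule. Put $k_j=4^jk_0$. Initialize $\Omega_0=\Omega'_0=1$, and $\Omega_j=\Omega_j'=0$ for $j\ge1$. For $k=1,\dots,K$:

1. Execute $x_k=\sum_j(\Omega_j-\Omega_{j+1})u_j$ against $y_k=\sum_j(\Omega'_j-\Omega'_{j+1})v_j$. Observe $(w_k,z_k)$.
2. If $k=k_j$ for some $j\ge1$, compute $(u_j,v_j)$ by the refinement rule. Unless $u_j\le6Ax_k$ and $v_j\le6By_k$ coordinatewise, replace it by $(x_k,y_k)$. Set $\Omega_j=s/(6A)$ and $\Omega_j'=s/(6B)$.
3. Multiply every $\Omega_j$ by $(1+\gamma/k)^{\alpha}$ and every $\Omega'_j$ by $(1+\gamma/k)^{1-\alpha}$. Cap all of them at $1$.

The irrelevant last-stage actions are held fixed. Both rules below use $L=\ln(2ABK^2/\delta)$, where $\delta\in(0,1)$.

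### 3.2 Refinement for Two-Player Games

Take $u_0,v_0$ uniform and $k_0=\lceil729\,cLAB\rceil$. At $k=k_j$, put $\epsilon=2^{-j}$ and $(u,v)=(x_k,y_k)$. Form

$$
\widehat Q(a,b)=\min\left\{1,\frac{\sum_{i\le k}z_i\mathbf 1\{w_i=(a,b)\}}{\sum_{i\le k}x_i(a)y_i(b)}\right\},\qquad
\kappa(a)=\frac{\epsilon}{18Au(a)},\qquad \kappa'(b)=\frac{\epsilon}{18Bv(b)},
$$

and $\widetilde Q(a,b)=\widehat Q(a,b)+\kappa(a)-\kappa'(b)$. The new level is the saddle point of the concave–convex function

$$
x^\top\widetilde Qy+\frac\epsilon A\sum_a\ln x(a)-\frac\epsilon B\sum_b\ln y(b). \tag{2}
$$

### 3.3 Refinement for Linear Classes

Suppose that $B=1$ and $\mathbb E[z\mid a]$ is linear in known features $\phi(a)\in\mathbb R^d$. Let $\Sigma(x)=\mathbb E_{a\sim x}[\phi(a)\phi(a)^\top]$. By the Kiefer–Wolfowitz theorem [17], every finite $S\subseteq\mathcal A$ supports a distribution $\rho_S$ with $\phi(a)\phi(a)^\top\preceq d\,\Sigma(\rho_S)$ for all $a\in S$.

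Take $S_0=\mathcal A$, $k_0=\lceil16\,cdL\rceil$ and $u_j=\frac12\mathrm{unif}(S_j)+\frac12\rho_{S_j}$. At $k=k_j$, score each $a\in S_{j-1}$ by averaging over $i\le k$ the quantities

$$
Y_i(a)=\phi(a)^\top\Sigma(x_i)^{+}\phi(w_i)\,z_i ,
$$

each clipped to magnitude $\sqrt{dk/L}$. Here $+$ denotes the pseudoinverse. The set $S_j$ keeps the actions whose scores are within $2^{1-j}$ of the best.

## 4 Theory

### 4.1 Main-Text Assumption

**Assumption 1 (Occupancy transfer).** In every game of the family, the following event has probability at least $3/4$:

$$
\mathsf{OT}_C:\qquad \mu_h^k\le\frac{C}{k-1}\sum_{j<k}\eta_h^j\quad\text{for all }h\le H\text{ and }2\le k\le K .
$$

The inequality is the one in [1, Assumption 3], with one trajectory per episode and $C=\max_hC_h^{\rm mix}$. Let $\mathrm{Reg}_C^\star(K)$ and $\mathrm{Gap}_C^\star(K)$ be the minimax expected values of the two criteria over learners satisfying Assumption 1.

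By Lemma 4, $\mathsf{OT}_C$ is impossible when $C<\Lambda$. When $C=\Lambda$, it forces the learner to repeat its first action distribution forever. This is why we take $C>\Lambda$.

### 4.2 Main Results

For fixed $c$, the notation $\widetilde O,\widetilde\Theta$ hides constants and powers of $\log(ABK/\delta)$. For $c\ge2$, the factor hidden in the upper bounds of Theorems 1 and 2 is at most $\sqrt c$ times a fixed polylogarithm.

**Theorem 1 (Two-player exploitability).** Consider the tabular family.

(a) Algorithm 1 with the rule of Section 3.2 always satisfies $\mathsf{OT}_C$. With probability at least $1-\delta$, for every $k\le K$ the pair executed in episode $k$ has exploitability $\widetilde O(\sqrt{(AB)^{1+\beta}/k})$.

(b) Let $\ell=4+2\lceil c\ln\log_2(AB)\rceil$. If $A,B\ge2\ell$ and $AB\ge2^{11}\ell^5$, then

$$
\mathrm{Gap}_C^\star(K)\ge\frac1{128\,\ell^2}\min\left\{K,\ \sqrt{\Bigl(\frac{AB}{2^{11}\ell^5}\Bigr)^{1+\beta}K}\right\}.
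$$

For fixed $c$ and such $A,B$, it follows that

$$
\mathrm{Gap}^\star_C(K)=\widetilde\Theta\Bigl(\min\Bigl\{K,\sqrt{(AB)^{C/(C-\Lambda)}K}\Bigr\}\Bigr).
$$

Part (b) also covers growing $C$. If $A=B=n$, $C/\Lambda=n^{o(1)}$ and $K\ge n^2$, it gives $n^{1-o(1)}\sqrt K$. The unconstrained rate $\widetilde O(\sqrt{nK})$ therefore requires a polynomially large transfer coefficient.

**Theorem 2 (Linear signed regret).**

(a) Suppose that $B=1$, $\mathcal A$ is finite, and $\mathbb E[z\mid a]$ is linear in $d$ known features. Algorithm 1 with the rule of Section 3.3 always satisfies $\mathsf{OT}_C$. With probability at least $1-\delta$, it has $\mathrm{Reg}(K)=\widetilde O(\sqrt{dA^\beta K})$.

(b) In the additive family with $n^m\ge32$,

$$
\mathrm{Reg}_C^\star(K)\ge\frac1{384\,m^{3/2}}\min\Bigl\{K,\sqrt{n\,(n^m/32)^\beta K}\Bigr\}.
$$

In that family $A=n^m$, $d=mn$ and $m\le\log_2A$. Hence $\mathrm{Reg}^\star_C(K)=\widetilde\Theta(\min\{K,\sqrt{n^{1+m\beta}K}\})$ for fixed $c$.

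With two actions per stage, the coefficient of $\sqrt K$ is $2^{\beta H/2}$ up to powers of $H$ and logarithms, although the residual dimension is $O(H)$. A rate $\widetilde O(H\sqrt{dK})$, as in [1, Theorem 1], thus requires $C$ to grow almost linearly with $H$. Conversely, $c=2+\ln A$ recovers $\widetilde O(\sqrt{dK})$. So a coefficient logarithmic in the number of pure strategies suffices for signed regret, but not for exploitability.

**Theorem 3 (RKHS signed regret).** For fixed $r>0$, $m\ge1$ and $c>1$, the RKHS family has

$$
\mathrm{Reg}_C^\star(K)=\widetilde\Theta\bigl(K^{\,1-r/(2r+1+m\beta)}\bigr).
$$

Optimizing the truncation rank in the eigenvalue-decay consequence of [1, Theorem 4] gives $K^{1-r/(2r+1)}$. No learner attains this rate with bounded $C$, even for $m=1$. The guarantee in [1] is conditional, so on this family its premises cannot all hold with bounded constants and negligible additive errors. The linear theorem of [1] that replaces occupancy transfer by feature excitation is not affected.

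### 4.3 Proof Sketch

Under occupancy transfer, the share of the data spent on any set grows at most like $t^{c-1}$. Raising a share from $1/W$ to a constant therefore multiplies the elapsed time by $W^\beta$. The lower bounds show that the relevant share stays near $1/W$ until the instance becomes statistically detectable, so the two costs multiply.

For two players we apply this argument along a hidden chain of joint actions. Each link shrinks the logarithm of the learner's advantage over uniform sampling by a factor $1-1/c$. After $O(c\log\log AB)$ links, this advantage is gone.

## 5 Conclusion

In the families studied here, occupancy transfer can be enforced for every $C>\Lambda$, and its cost is governed by the single exponent $\Lambda/(C-\Lambda)$. Better rates require a larger coefficient or a different assumption. We have not optimized the powers of $\ell$ in Theorem 1. Matching bounds for games with unknown transitions at every stage remain open.

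## A Appendix Overview

Appendix B contains the deterministic arguments. Appendix C proves Theorems 1(b) and 2(b), Appendix D proves Theorems 1(a) and 2(a), and Appendix E proves Theorem 3. Upper bounds in expectation follow by taking $\delta=1/K$.

Let $p_k$ be the law of $w$ under the pair executed in episode $k$. For real $t\in(0,K]$, define

$$
N_t=\int_0^tp_{\lceil t'\rceil}\,dt',\qquad \bar p_t=N_t/t ,
$$

and put $N_0=0$.

We use Freedman's inequality [18] in the following form. If a martingale $X_k$ starts at zero, has increments bounded by $\rho$ in absolute value, and has predictable variance $V_k$, then

$$
\Pr\bigl(|X_k|\ge\sqrt{2VL}+\tfrac23\rho L,\ V_k\le V\bigr)\le2e^{-L}.
$$

## B Deterministic Reduction

**Lemma 4 (Growth limit).** For any $c=C/\Lambda>0$, the event $\mathsf{OT}_C$ implies

$$
p_k\le c\,\bar p_{k-1}\qquad(2\le k\le K). \tag{3}
$$

The converse holds if the last-stage actions are fixed. For $c\ge1$, condition (3) implies

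$$
p_{\lceil t\rceil}\le c\,\bar p_t
\quad\text{and}\quad
\bar p_{t'}\le(t'/t)^{c-1}\,\bar p_t\qquad(0<t\le t'\le K).
$$

*Proof.* The last-stage event $\{w\in E,z=0\}$ has worst-case probability $(q+\sigma)p_k(E)$ and nominal probability $qp_k(E)$. This gives (3). Conversely, $\mu_h^k\le\Lambda\eta_h^k$, and with fixed last-stage actions $\eta_h^k$ is a fixed positive linear image of $p_k$.

If $t\le1$, then $\bar p_t=p_1$. If $k=\lceil t\rceil\ge2$, then $\bar p_t(E)$ is a convex combination of $\bar p_{k-1}(E)$ and $p_k(E)$, and both are at least $p_k(E)/c$. This proves the first inequality. It says that $\frac{d}{dt}N_t(E)\le cN_t(E)/t$ almost everywhere, so $N_t(E)/t^c$ is nonincreasing. ∎

**Lemma 5 (Gradual deployment).** With any refinement rule, Algorithm 1 satisfies (3). Let

$$
D_*=2(36AB/s^2)^{1/\gamma}\le2(eAB)^\beta(6/s)^{4\beta}.
$$

For $k\ge D_*k_j$, both $x_k$ and $y_k$ are mixtures of levels $j$ and higher.

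*Proof.* The sequence $(\Omega_j)$ stays nonincreasing, because each of its nonzero terms is at least $s/(6A)$. So $x_k$ is a probability vector.

Step 2 adds $\frac s{6A}(u_j-u_{j-1})\le sx_k$ to player 1's mixture. Step 3 applies a nondecreasing, $(1+\gamma/k)^\alpha$-Lipschitz map to every $\Omega_j$. It therefore multiplies each difference $\Omega_j-\Omega_{j+1}$ by at most $(1+\gamma/k)^\alpha$. The same statements hold for player 2 with exponent $1-\alpha$.

Put $\Gamma_k=\prod_{i<k}(1+\gamma/i)$. Step 2 is executed at most $J$ times, so $p_k\le(1+s)^{2J}(\Gamma_k/\Gamma_i)\,p_i$ for $i<k$. Induction on $k$ gives $\sum_{i<k}\Gamma_i=(k-1)\Gamma_k/(1+\gamma)$. Hence

$$
p_k\le(1+s)^{2J}(1+\gamma)\,\bar p_{k-1}.
$$

Since $1+\gamma=c(1-2Js)\le ce^{-2Js}$, this proves (3).

In episode $k>k_j$, the choice of $\alpha$ gives $\Omega_j=\Omega'_j=1$ once $\Gamma_k/\Gamma_{k_j}\ge36AB/s^2$. Using $\ln(1+\gamma/i)\ge\gamma/(i+\gamma)$ and $k_j\ge\gamma$, we have

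$$
\frac{\Gamma_k}{\Gamma_{k_j}}\ge\Bigl(\frac{k+\gamma}{k_j+\gamma}\Bigr)^\gamma\ge\Bigl(\frac k{2k_j}\Bigr)^\gamma .
$$

So $k\ge D_*k_j$ suffices. The bound on $D_*$ follows from $1/\gamma=\beta(1+1/L_0)\le2\beta$ and $(AB)^{1/L_0}\le e$. ∎

## C Lower Bounds

### C.1 A Stopped Change of Measure

Write $\mathbb P_M$ for the law of the interaction in game $M$.

**Lemma 6.** Suppose that $M$ and $M'$ agree outside $E$, that $|M-M'|\le\Delta$, and that $\theta>0$ satisfies $8\theta\Delta^2\le1$. Fix $t\in(0,K]$, a set $S$ and a number $\zeta$. Let $\mathcal H$ be either of the events

$$
\{N_t(E)>\theta\},\qquad\{N_t(E)\le\theta,\ \bar p_t(S)>\zeta\},
$$

or their union. Then $\mathbb P_M(\mathcal H)\le\sqrt{2\,\mathbb P_{M'}(\mathcal H)}$.

*Proof.* Let $\mathscr F_k$ be generated by the learner's random seed and the first $k$ trajectories. Since $p_{k+1}$ is $\mathscr F_k$-measurable,

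$$
\tau=\max\{k\le K:N_k(E)\le\theta\}
$$

is a stopping time. The events $\{N_t(E)\le\theta\}$ and $\{N_t(E)\le\theta,\bar p_t(S)>\zeta\}$ belong to $\mathscr F_{\lfloor t\rfloor}$ and imply $\tau\ge\lfloor t\rfloor$. Hence $\mathcal H\in\mathscr F_\tau$.

The $\chi^2$-divergence between the two outcome laws at $w$ is

$$
(1-q)\frac{(M(w)-M'(w))^2}{M'(w)(1-M'(w))}\le\tfrac{16}3\Delta^2\,\mathbf 1_E(w).
$$

Let $\mathcal L_k$ be the likelihood ratio $d\mathbb P_M/d\mathbb P_{M'}$ on $\mathscr F_k$. The display shows that $\mathcal L_k^2\exp(-\frac{16}3\Delta^2N_k(E))$ is a supermartingale under $\mathbb P_{M'}$. Optional stopping gives $\mathbb E_{M'}\mathcal L_\tau^2\le e^{2/3}<2$. Now apply Cauchy–Schwarz to $\mathbb P_M(\mathcal H)=\mathbb E_{M'}[\mathcal L_\tau\mathbf 1_{\mathcal H}]$. ∎

### C.2 Signed Regret

**Proposition 7.** Partition $\mathcal X$ into nonempty cells $I_1,\dots,I_n$, where $n^m\ge32$. Let $D=(n^m/32)^\beta$ and

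$$
0<\Delta\le\tfrac1{12}\min\bigl\{1,\sqrt{nD/(mK)}\bigr\}.
$$

For $\xi\in[n]^m$, put $M_\xi(a)=\frac12+\frac\Delta m\sum_h\mathbf 1\{a_h\in I_{\xi_h}\}$. Every learner satisfying Assumption 1 on these games has expected regret at least $\Delta K/(32m)$ in one of them.

*Proof.* Let $E_\xi$ be the set of $a$ for which at least one of the $m$ indicators equals one. Let $S_\xi$ be the set where all do. For fixed $a$ and uniform $\xi$,

$$
\Pr(a\in E_\xi)\le m/n,\qquad \Pr(a\in S_\xi)=n^{-m}.
$$

Put $t=K/D$ and $\theta=16mt/n$, so that $8\theta\Delta^2\le1$. Define

$$
\mathcal H_\xi=\{N_t(E_\xi)>\theta\}\cup\{\bar p_t(S_\xi)>16n^{-m}\}.
$$

Under $M'\equiv1/2$, the interaction does not depend on $\xi$. By Markov's inequality, the average of $\mathbb P_{M'}(\mathcal H_\xi)$ over $\xi$ is at most $1/8$. Fix $\xi$ with $\mathbb P_{M'}(\mathcal H_\xi)\le1/8$. Lemma 6 gives $\mathbb P_{M_\xi}(\mathcal H_\xi)\le1/2$.

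With probability at least $1/4$, therefore, $\mathsf{OT}_C$ holds and $\mathcal H_\xi$ does not. On this event, Lemma 4 gives

$$
\bar p_K(S_\xi)\le16n^{-m}D^{c-1}=\tfrac12 .
$$

By (1), every action outside $S_\xi$ loses at least $\Delta/(4m)$, so the regret is at least $\Delta K/(8m)$. Regret is always nonnegative here because player 2 has one action. The claim follows. ∎

Taking singleton cells and the largest allowed $\Delta$ proves Theorem 2(b).

### C.3 Exploitability

Let $T=\ell/2$. For distinct rows $a_1,\dots,a_\ell$ and distinct columns $b_1,\dots,b_{\ell-1}$, define

$$
G(a,b)=\frac1\ell\mathbf 1\{a=a_1\}+\sum_{i=1}^{\ell-1}\bigl(\mathbf 1\{a=a_{i+1}\}-\mathbf 1\{a=a_i\}\bigr)\mathbf 1\{b=b_i\}. \tag{4}
$$

Its entries lie in $[-1,1]$. Call a column *unused* if it is none of the $b_i$.

**Lemma 8 (Every approximate equilibrium plays the middle link).** If $(x,y)$ has duality gap at most $1/(2\ell^2)$ in $G$, then $x(a_T)y(b_T)\ge1/(16\ell^2)$.

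*Proof.* The uniform distribution on $a_1,\dots,a_\ell$ earns $1/\ell^2$ against every column. Player 2 concedes at most $1/\ell^2$ to every row by putting mass $(\ell-i)/\ell^2$ on $b_i$ and the rest on an unused column. So the value is $1/\ell^2$. It follows that $x$ earns at least $1/(2\ell^2)$ against every column, and $y$ concedes at most $3/(2\ell^2)$ to every row.

An unused column gives $x(a_1)\ge1/(2\ell)$. Column $b_i$ gives $x(a_{i+1})\ge x(a_i)-x(a_1)/\ell$. Hence $x(a_T)\ge x(a_1)/2\ge1/(4\ell)$.

Row $a_1$ gives $y(b_1)\ge1/\ell-3/(2\ell^2)$. For $2\le i\le T$, row $a_i$ gives $y(b_i)\ge y(b_{i-1})-3/(2\ell^2)$. Hence $y(b_T)\ge1/\ell-3T/(2\ell^2)=1/(4\ell)$. ∎

*Proof of Theorem 1(b).* **Parameters.** Put

$$
R=\frac{AB}{64\ell^3},\qquad D=\Bigl(\frac R{32\ell^2}\Bigr)^\beta\ge1,\qquad
\Delta=\frac14\min\Bigl\{1,\sqrt{DR/K}\Bigr\},\qquad
\omega_j=R^{(1-1/c)^{j-1}} .
$$

Since $T-2\ge c\ln\log_2(AB)$, we have $\omega_{T-1}\le R^{1/\log_2(AB)}\le2$. Define

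$$
\theta=\frac{\omega_{T-1}K}{DR},\qquad t_j=\frac{\theta R}{\omega_j}\quad(1\le j<T).
$$

Then $8\theta\Delta^2\le1$ and $\theta=t_1\le\dots\le t_{T-1}=K/D$.

Choose the rows and columns in (4) uniformly without replacement, and set $M=\frac12+\Delta G$. Let $E_j$ be the union of the supports of the summands with $i\ge j$. Let $M^{(j)}$ be the game with those summands deleted. It agrees with $M$ outside $E_j$ and differs from it by at most $\Delta$.

**Later links stay hidden.** For $1\le j<T$, let

$$
\mathcal H_j=\{N_{t_j}(E_j)\le\theta,\ \ \bar p_{t_j}(E_{j+1})>1/R\}.
$$

The game $M^{(j)}$ depends only on $a_1,\dots,a_j$ and $b_1,\dots,b_{j-1}$. Condition on these. Each of the fewer than $2\ell$ cells of $E_{j+1}$ is then uniform over $(A-j)(B-j+1)\ge AB/4$ positions, independently of the interaction with $M^{(j)}$. Markov's inequality gives

$$
\mathbb E\,\mathbb P_{M^{(j)}}(\mathcal H_j)\le\frac{8\ell R}{AB}=\frac1{8\ell^2},
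$$

where the expectation is over the placement of the chain. Lemma 6 and Jensen's inequality give $\mathbb E\,\mathbb P_M(\mathcal H_j)\le1/(2\ell)$.

We may therefore fix a placement with $\mathbb P_M(\bigcup_{j<T}\mathcal H_j)\le1/4$. With probability at least $1/2$, $\mathsf{OT}_C$ holds and no $\mathcal H_j$ does. We work on this event.

**Induction along the chain.** We claim that $N_{t_j}(E_j)\le\theta$ for all $j<T$. For $j=1$, this holds because $t_1=\theta$. Suppose it holds for $j$. Since $\mathcal H_j$ fails, $\bar p_{t_j}(E_{j+1})\le1/R$. If $j\le T-2$, Lemma 4 then gives

$$
N_{t_{j+1}}(E_{j+1})\le\frac{t_{j+1}}R\Bigl(\frac{t_{j+1}}{t_j}\Bigr)^{c-1}
=\theta\,\frac{\omega_j^{\,c-1}}{\omega_{j+1}^{\,c}}=\theta .
$$

This proves the claim. Its case $j=T-1$, together with the failure of $\mathcal H_{T-1}$, gives $\bar p_{K/D}(E_T)\le1/R$.

**Conclusion.** Applying Lemma 4 once more,

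$$
\bar p_K(E_T)\le\frac{D^{c-1}}R=\frac1{32\ell^2}.
$$

Since $(a_T,b_T)\in E_T$, at most $K/2$ episodes give this cell probability at least $1/(16\ell^2)$. By Lemma 8 and (1), every other episode has exploitability at least $\Delta/(8\ell^2)$. Exploitability is nonnegative, so

$$
\mathbb E\,\mathrm{Gap}(K)\ge\frac12\cdot\frac K2\cdot\frac{\Delta}{8\ell^2}
=\frac1{128\ell^2}\min\bigl\{K,\sqrt{DRK}\bigr\}.
$$

Finally, $DR\ge(AB/(2^{11}\ell^5))^{1+\beta}$. ∎

## D Statistical Verification of the Upper Bounds

Adding $\sigma$ to $Q$ changes neither criterion, so in this appendix we take $Q(w)=\mathbb E[z\mid w]\in[0,1]$. Lemmas 4 and 5 already show that $\mathsf{OT}_C$ always holds.

### D.1 Two-Player Games

Define

$$
g_1(x)=\mathrm{val}(Q)-\min_b(x^\top Q)_b,\qquad g_2(y)=\max_a(Qy)_a-\mathrm{val}(Q).
$$

Both functions are convex and nonnegative, and their sum is the exploitability. Say that a fully supported $u$ *$\epsilon$-covers* if

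$$
\frac1A\sum_a\frac{x(a)}{u(a)}\le3+\frac{g_1(x)}\epsilon\qquad\text{for every mixed strategy }x.
$$

Define the same notion for $v$ using $B$ and $g_2$. Uniform strategies $\epsilon$-cover for every $\epsilon$. The property is preserved when $\epsilon$ decreases. It is also preserved under mixtures, because $t\mapsto1/t$ is convex.

**Lemma 9 (Refinement from outdated data).** Suppose that $u$ and $v$ both $\epsilon$-cover, and that

$$
|\widehat Q(a,b)-Q(a,b)|\le\frac{\epsilon}{9\sqrt{AB\,u(a)v(b)}}\qquad\text{for all }a,b. \tag{5}
$$

Let $(u',v')$ be the saddle point of (2). Then $g_1(u')+g_2(v')\le3\epsilon$, both $u'$ and $v'$ $\epsilon$-cover, $u'\le6Au$, and $v'\le6Bv$.

*Proof.* By the AM–GM inequality, the right side of (5) is at most $\kappa(a)+\kappa'(b)$. Thus

$$
Q(a,b)-2\kappa'(b)\le\widetilde Q(a,b)\le Q(a,b)+2\kappa(a).
$$

The saddle point is interior. With $\widetilde V=u'^\top\widetilde Qv'$, its first-order conditions are

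$$
(\widetilde Qv')_a+\frac\epsilon{Au'(a)}=\widetilde V+\epsilon,\qquad
(u'^\top\widetilde Q)_b-\frac\epsilon{Bv'(b)}=\widetilde V-\epsilon .
$$

Average these under arbitrary $x$ and $y$ and subtract. This gives

$$
0\le\frac\epsilon A\sum_a\frac{x(a)}{u'(a)}+\frac\epsilon B\sum_b\frac{y(b)}{v'(b)}
\le2\epsilon+u'^\top Qy-x^\top Qv'+\Xi, \tag{6}
$$

where $\Xi=2\langle u',\kappa\rangle+2\langle v',\kappa'\rangle$.

Write $g'=g_1(u')+g_2(v')$. Since $u$ and $v$ $\epsilon$-cover, $\Xi\le2\epsilon/3+g'/9$. Taking best responses $x,y$ in (6) gives $g'\le2\epsilon+\Xi$. Hence $g'\le3\epsilon$ and $\Xi\le\epsilon$.

Next take $y$ minimax optimal in (6). Then $u'^\top Qy-x^\top Qv'\le g_1(x)$, so $u'$ $\epsilon$-covers. The covering inequality for $u$, applied to $x=u'$, gives $u'\le6Au$. The claims for $v'$ are symmetric. ∎

*Proof of Theorem 1(a).* Apply Freedman's inequality to

$$
\sum_{i\le k}\bigl(z_i\mathbf 1\{w_i=w\}-p_i(w)Q(w)\bigr).
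$$

Its increments are bounded by $1$, and its predictable variance is at most $N_k(w)$. Take a union bound over $w$, $k\le K$ and integers $V\le K$, and use $V=\lceil N_k(w)\rceil$. With probability at least $1-\delta$, at every refinement time,

$$
|\widehat Q(w)-Q(w)|\le3\sqrt{L/N_k(w)}\qquad\text{for all }w.
$$

When $N_k(w)<L$, this bound is trivial.

Lemma 4 gives $N_k(a,b)\ge k\,x_k(a)y_k(b)/c$. Since $k_j\ge729\,cLAB\,4^j$, condition (5) holds at time $k_j$ with $\epsilon=2^{-j}$.

We show by induction that level $j$ $2^{-j}$-covers and has exploitability at most $3\cdot2^{-j}$. This holds for $j=0$. At time $k_j$, the executed strategies are mixtures of earlier levels, so they $2^{-j}$-cover. Lemma 9 completes the induction and shows that the replacement in Step 2 is never made.

For $k\ge D_*k_0$, put $j=\lfloor\log_4(k/(D_*k_0))\rfloor$. Lemma 5 and convexity give

$$
g_1(x_k)+g_2(y_k)\le6\cdot2^{-j}\le12\sqrt{D_*k_0/k}.
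$$

For smaller $k$, the final bound is trivial. Since $D_*k_0=\widetilde O((AB)^{1+\beta})$, the theorem follows. Summing over $k$ gives $\mathrm{Gap}(K)\le24\sqrt{D_*k_0K}$. ∎

### D.2 Linear Classes

*Proof of Theorem 2(a).* For $i\le k_j$, the strategy $x_i$ is a mixture of $u_0,\dots,u_{j-1}$. The sets $S_j$ are nested, so every $a\in S_{j-1}$ satisfies

$$
x_i(a)\ge\frac1{2A},\qquad \phi(a)\phi(a)^\top\preceq2d\,\Sigma(x_i).
$$

The first inequality shows that the replacement in Step 2 is never made. The second shows that, while $a$ has not been eliminated, $Y_i(a)$ has conditional mean $Q(a)$ and conditional second moment at most $2d$.

Fix $k=k_j$ and $\rho=\sqrt{dk/L}$. Since $(|Y|-\rho)_+\le Y^2/(4\rho)$, clipping changes the conditional mean by at most $\frac12\sqrt{dL/k}$. Apply Freedman's inequality to the centered clipped terms, stopped when $a$ is eliminated. Their increments are at most $2\rho$, and their total variance is at most $2dk$. Take a union bound over $a$ and $j$. With probability at least $1-\delta$, every score computed at time $k_j$ has error at most

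$$
\bigl(\tfrac12+2+\tfrac43\bigr)\sqrt{dL/k_j}\le2^{-j}.
$$

On this event an optimal action is never eliminated, and every action in $S_j$ loses at most $4\cdot2^{-j}$. As in Section D.1, Lemma 5 bounds the regret of episode $k$ by $8\sqrt{D_*k_0/k}$. Therefore

$$
\mathrm{Reg}(K)\le16\sqrt{D_*k_0K}=\widetilde O\bigl(\sqrt{dA^\beta K}\bigr). \qquad ∎
$$

## E RKHS Specialization

**Spectrum.** Under Lebesgue measure, the integral operator of $\mathsf k$ is $\sum_{j\ge0}2^{-(1+2r)j}\mathsf E_j$, where $\mathsf E_j$ averages over dyadic intervals of length $2^{-j}$. The Haar basis diagonalizes it. The $2^i$ Haar functions supported on intervals of length $2^{-i}$ have eigenvalue $\sum_{j>i}2^{-(1+2r)j}$. The $i$th largest eigenvalue is therefore $\Theta(i^{-1-2r})$.

For $h\le m$, the stage-$h$ values and residuals lie in a bounded ball of the RKHS of $\sum_{h'\le h}\mathsf k(a_{h'},a'_{h'})$. This kernel repeats each nonconstant eigenspace $h$ times, so it has the same decay exponent.

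*Proof of Theorem 3.* The kernel $\mathsf k$ has feature map $\psi(x)=(|I|^r\mathbf 1_I(x))_I$. Let $I$ be a dyadic interval of length $1/n$. Then $n^{-r}\mathbf 1_I$ has RKHS norm at most one. Moreover, for $x,x'\in I$ and $f$ in the unit ball,

$$
|f(x)-f(x')|\le\|\psi(x)-\psi(x')\|_2\le\Bigl(2\sum_{j>\log_2n}4^{-rj}\Bigr)^{1/2}=O(n^{-r}). \tag{7}
$$

Choose a power of two $n\asymp K^{1/(2r+1+m\beta)}$. Then $\sqrt{n^{1+m\beta}/K}\asymp n^{-r}$, and $n^m\ge32$ for large $K$.

For the lower bound, apply Proposition 7 to the $n$ dyadic cells of length $1/n$. Take $\Delta$ to be the smaller of $n^{-r}$ and the largest value allowed there. Then $\Delta\asymp n^{-r}$, and every $M_\xi$ belongs to the RKHS family. The regret is $\Omega(Kn^{-r})$.

For the upper bound, restrict each coordinate to the $n$ left endpoints of these cells. By (7), this loses $O(n^{-r})$ per episode. The restricted game is additive, with $d=mn$ and $A=n^m$. Theorem 2(a) therefore gives total regret

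$$
\widetilde O\bigl(\sqrt{n^{1+m\beta}K}\bigr)+O(Kn^{-r})=\widetilde O(Kn^{-r}).
$$

Since $Kn^{-r}\asymp K^{1-r/(2r+1+m\beta)}$, the two bounds match. ∎
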